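# How softmax turns label noise into epochwise double descent in a linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephenson and Lee explain epochwise double descent by assuming that label noise enters only the directions that are learned quickly. They analyze softmax training at high temperature, where it reduces to least squares. We ask whether softmax at ordinary temperature supplies their assumption by itself. We show that it does, in a linear classifier trained by gradient flow on a Gaussian mixture, with randomly shuffled labels and a kernel that can memorize. The fast and slow directions lie in the space of classes, and shuffled labels disturb mainly the fast one. In a limit where the Gram matrix tends to the identity, we find the learning curve in closed form, uniformly in time. With hard labels and at least three classes, this curve passes through all four phases of Stephenson and Lee at three critical noise levels. With square loss, or with two classes, it is monotone. In a second limit, with many classes and few examples per class, the test error can go from near 0 to near 1 and back, while the limiting error of square loss on the same data never rises.

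## 1 Introduction

Classifiers trained on noisy labels can improve, deteriorate and then improve again [2]. Stephenson and Lee [1] found that this epochwise double descent (EDD) requires a critical amount of noise, and that early stopping becomes effective again above a second critical amount. They reproduce both thresholds in a linear model, using two steps. First, they replace softmax cross entropy by its high temperature limit, the mean squared error (MSE). Second, they assume that the noise couples only to large eigenvalues of the input covariance.

The second step is hard to reconcile with their experiments, where labels are corrupted without reference to the inputs. They leave the appropriate noise model as an open problem. We ask whether the second step is needed only because of the first: does softmax, at the temperature actually used, concentrate ordinary label noise on fast directions?

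Our contributions are as follows.

1. For any dataset with nearly orthonormal features, we solve softmax gradient flow to first order, for all times and any amount of label smoothing. Each example has one fast direction and $C-2$ slow ones, where $C$ is the number of classes.
2. For a Gaussian mixture with shuffled labels and a Gram matrix tending to the identity, we find the limiting learning curve, and its full phase diagram for hard labels. EDD occurs for $C\ge3$, and does not occur for MSE or for hard labels with $C=2$.
3. The errors in that limit are exponentially small, although they move by diverging factors. We therefore also solve a limit with $C\to\infty$, where the rise and the second descent can each cover almost the whole range of the test error.

In these models, then, one can remove EDD by changing the loss alone. They also show that the high temperature limit can discard the very cause of the effect.

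## 2 Related work

The linear theories of EDD that we know use the square loss and take their time scales from the features. Heckel and Yilmaz [3] superpose bias-variance tradeoffs of differently scaled features. Pezeshki et al. [4] and Bodin and Macris [5] compute exact high-dimensional curves, and Olmin and Lindsten [6] treat two-layer linear networks. The idea that EDD needs a noisy fast mode and an informative slow mode comes from [1, 3]. What we add is a derivation of both modes, and of the uneven noise, from the loss.

Our kernel is a linear kernel plus a multiple of the identity, the form taken by inner-product kernels in high dimension [7]. Boncoraglio and Zdeborová [8] use it to decide when early stopping helps under label noise, for binary labels and square loss.

For cross entropy, Chatterji and Long [9] analyze the final classifier on noisy high-dimensional mixtures. Wang, Muthukumar and Thrampoulidis [10] show that multiclass cross entropy and least squares reach the same classifier under enough overparameterization. Our curves agree at the endpoint and differ on the way there. Liu, Abedsoltan and Belkin [11] explain a U-shaped test error through the changing relative weight of clean and noisy gradients, which is also the source of our rise.

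Papyan [12] describes the separation between class and cross-class parts of the Hessian. Garrod, Keating and Thrampoulidis [13] find non-monotone convergence to neural collapse in a two-layer softmax model, a result about the geometry of training. We know of no earlier derivation of EDD in test error from the class structure of softmax.

## 3 Setup for softmax training dynamics

Take $N$ feature vectors $\phi_i$ with Gram matrix $K$ and labels $y_i\in\{1,\dots,C\}$. Put $M=I-\mathbf 1\mathbf 1^\top/C$ and $u_l=Me_l$. As in [1], the targets are $\alpha e_{y_i}+(1-\alpha)\mathbf 1/C$. Hard labels have $\alpha=1$, and the high temperature limit is $\alpha\to0$.

Under gradient flow from zero on the summed cross entropy, the weights are $\sum_i a_i\phi_i^\top$, where

$$\dot a_i=R_i(z_i):=\alpha u_{y_i}+\mathbf 1/C-\operatorname{softmax}(z_i),\qquad z_i=\sum_jK_{ij}a_j .\tag{1}$$

For MSE we take $R_i(z)=u_{y_i}-z$.

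If $K=I$, then $z_i=m(t)u_{y_i}$, with

$$\dot m=Cq-(1-\alpha),\qquad q=\frac1{e^m+C-1},\qquad p=e^mq .$$

Here $p$ is the probability given to the label. On zero-sum vectors, the Hessian of the loss at this point has two eigenvalues:

- $\kappa_1=Cpq$, along $u_{y_i}$;
- $\kappa_2=q$, on the $C-2$ directions that compare wrong classes with each other.

Their ratio $Cp$ grows to $C$ for hard labels, and tends to 1 at high temperature.

For $c=1,2$, define

$$\dot\psi_c=\dot m-\kappa_c\psi_c,\qquad \psi_c(0)=0,\qquad \theta_c=1-\psi_c/m .$$

Since $0<\dot m\le Cq$ and $\kappa_1>\kappa_2$ for $t>0$, we have $0<\psi_1<\psi_2\le\min(m,C)$. Thus $0\le\theta_2<\theta_1\le1$. Both $\theta_c$ equal $t/(2C)+O(t^2)$ near $t=0$, and both tend to 1. For hard labels,

$$\theta_1=1-\frac{e^m-1+(C-1)m}{m(e^m+C-1)},\qquad \theta_2=1-\frac{1-e^{-m/C}}{m/C}.\tag{2}$$

For MSE, $m=1-e^{-t}$ and $\kappa_1=\kappa_2=1$, so $\theta_1=\theta_2=1-t/(e^t-1)$.

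Let $\Pi_l$ be the projection onto $u_l$, and set

$$\Theta_l=\theta_1\Pi_l+\theta_2(M-\Pi_l),\qquad \bar\theta=\frac{\theta_1+(C-2)\theta_2}{C-1}.$$

The average of $\Theta_l$ over $l$ is $\bar\theta M$.

**Theorem 1.** Write $K=I+E$ and $h_i=\sum_jE_{ij}u_{y_j}$. Suppose that $\eta=\max(\|E\|,\max_i|h_i|)\le\frac12$. For every $\alpha\in(0,1]$, and for MSE, we have for all $t>0$

$$\Big(\frac1N\sum_i\big|a_i-m\,(u_{y_i}-\Theta_{y_i}h_i)\big|^2\Big)^{1/2}\le c_C\,\eta^2m,$$

where $c_C$ depends only on $C$.

The vector $h_i$ is what the other examples predict for example $i$. Training subtracts it from that example's coefficient, quickly along the label and slowly among the wrong classes. All proofs are in the appendix.

## 4 A solvable model with shuffled labels

Each class has $n=N/C$ training examples. An input of class $k$ is

$$x=\big(\sqrt{s/n}\;e_k,\ \sqrt\nu\,Z\big),\qquad Z\sim\mathcal N(0,I_d),\qquad \nu=g/N .$$

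The first block is signal and the second is nuisance. We use the kernel $\langle x,x'\rangle+1[x=x']$, whose last term allows memorization. With $k_i$ the true classes,

$$K_{ij}=\delta_{ij}+\tfrac sn1[k_i=k_j]+\nu Z_i\cdot Z_j .$$

We select $\epsilon n$ examples from each class, where $0\le\epsilon<1$ and $\epsilon n$ is an integer. The labels of all selected examples are permuted uniformly at random, independently of the $Z_i$. Let $\operatorname{Err}(t)$ be the probability of misclassifying a fresh input from a uniformly chosen class. The signal-to-noise ratio of the test logits at the start of training is, to leading order,

$$\Gamma_0=\frac{s(1-\epsilon)}{\nu\sqrt{nd}} .$$

**Theorem 2.** Fix $C\ge2$, $\epsilon$, $\gamma>0$, and either $\alpha\in(0,1]$ or MSE. Let $N\to\infty$ with $g=\gamma s$, $s\to0$ and

$$\max\big(d^{-1/2},\,d\log N/N\big)\ll s\ll\sqrt{d/N}$$

(for example, $d\approx N^{2/3}$ and $s=N^{-1/4}$). Then $\|K-I\|\to0$ in probability and, uniformly in $t>0$,

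$$\log\operatorname{Err}(t)=-\frac{\Gamma_0^2}4\big[1+2sF(t)+o_P(s)\big],$$

where

$$F(t)=(\gamma-\epsilon)\,\bar\theta(t)-\epsilon(1-\epsilon)\,\theta_1(t).\tag{3}$$

Larger $F$ means smaller error. Since $s\Gamma_0^2\to\infty$, any change in $F$ changes the error by a diverging factor.

The term $\gamma\bar\theta$ is the benefit of unlearning the nuisance, which takes place in all class directions. The other terms are the cost of the noise. Given the label $y$, the true class vector $u_k$ has limiting covariance

$$\epsilon M/C+\epsilon(1-\epsilon)\,u_yu_y^\top .$$

The noise cost in (3) is $C/(C-1)$ times the trace of $\Theta_y$ against this matrix. Its eigenvalue in the fast direction is $1+(1-\epsilon)(C-1)$ times its eigenvalue in each slow direction. So shuffled labels couple strongly to the fast direction and weakly to the slow ones. This is the kind of noise postulated in [1], with class directions in place of input directions.

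## 5 Three critical noise levels separate four phases

We use the phase names of [1]. EDD or NDD records whether there is a second descent. ES or NES records whether early stopping is needed for the best error. As the weights start at zero, the error leaves chance level immediately at $t=0$, and we count this drop as part of the first descent.

Fix $\gamma\in(0,1)$ and define

$$\chi(\epsilon)=\frac\gamma\epsilon-\frac{1-\gamma}{1-\epsilon},\qquad r(t)=\frac{\dot\theta_1}{\dot{\bar\theta}} .$$

The function $\chi$ decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$.

**Theorem 3.** Let $\gamma\in(0,1)$ and let $F$ be the limiting curve (3).

**(a)** For hard labels and $C\ge3$, the function $r$ increases strictly from 1 to a maximum $r_*$, and then decreases strictly to $1/(C-1)$. Define $0<\epsilon_1<\epsilon_2<\epsilon_3<1$ by

$$\chi(\epsilon_1)=r_*,\qquad \epsilon_2=1-\sqrt{1-\gamma},\qquad \chi(\epsilon_3)=\frac1{C-1}.$$

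Then the limiting error curve $-F$ behaves as follows.

| Noise | Shape of $-F$ for $t>0$ | Best time | Phase |
|---|---|---|---|
| $\epsilon\le\epsilon_1$ | falls | $\infty$ | NDD-NES |
| $\epsilon_1<\epsilon<\epsilon_2$ | falls, rises, falls | $\infty$ | EDD-NES |
| $\epsilon_2<\epsilon<\epsilon_3$ | rises, falls | $0^+$ | EDD-ES |
| $\epsilon\ge\epsilon_3$ | rises | $0^+$ | NDD-ES |

**(b)** For MSE with any $C$, and for hard labels with $C=2$, the curve $F$ is monotone at every noise level. It is increasing for $\epsilon<\epsilon_2$.

**(c)** For every $\alpha\in(0,1]$ and $C\ge3$, and all $\epsilon$ in some interval just below $\epsilon_2$, there are $t_1<t_2$ with $F(t_2)<F(0)<F(t_1)<F(\infty)$.

Part (c) says that some EDD survives any amount of label smoothing short of the high temperature limit.

For $C=10$, evaluating (2) gives $r_*\approx3.55$. With $\gamma=0.1$, the critical levels are about $0.022$, $0.051$ and $0.091$. The first two are close to the thresholds reported for the standard ResNet18 in [1], but $\gamma$ is a free parameter, so this is only an illustration.

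The endpoint $F(\infty)=\gamma-2\epsilon+\epsilon^2$ does not depend on the loss. In our model, the converged least-squares weights proposed in [1] therefore skip the bump and reach the endpoint of softmax training. That endpoint is the best point of the curve exactly when $\epsilon\le\epsilon_2$.

## 6 With many classes the effect has full size

Let $Q$ be the standard Gaussian tail function, and put $L=\log C$.

**Theorem 4.** Fix $s_0,g_0>0$, $x_0\in\mathbb R$ and a rational $\epsilon\in[0,1)$. In the model of Section 4, let $C\to\infty$ and $n\to\infty$ with

$$n\le\sqrt L,\qquad s=s_0L^{-1/2},\qquad g=g_0CL^{-3/2}.$$

Choose $d$ so that $\Gamma_0=\sqrt{2L}+x_0+o(1)$.

**(a)** With hard labels, for each fixed $\tau>0$ with $\tau\ne1$, at time $t_\tau=\tau L+(C^\tau-1)/C$,

$$\mathbb E\operatorname{Err}(t_\tau)\to Q\Big(x_0+\frac{g_0\tau}{\sqrt2}-\sqrt2\,s_0\,\epsilon(1-\epsilon)\,1[\tau>1]\Big).$$

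**(b)** With MSE, uniformly in $t>0$,

$$\mathbb E\operatorname{Err}(t)=Q\Big(\frac{\Gamma_0\,gt}{1-e^{-gt}}-\sqrt{2L}\Big)+o(1).$$

The main term is decreasing in $t$.

The softmax curve is a sawtooth. It decreases as the slow directions unlearn the nuisance, and jumps up at $\tau=1$. That is the moment when the probability given to the training labels passes from near 0 to near 1. With clean labels there is no jump.

For any $\epsilon>0$, take $x_0$ large and then $s_0$ much larger. The limiting error is then near 0 at $\tau=\frac12$, near 1 at $\tau=\frac32$, and near 0 again at a large fixed $\tau$. All three times are at most polynomial in $C$. On the same data, the MSE error stays near 0 throughout.

## 7 Discussion and Conclusion

In our models, EDD needs no assumption about how noise aligns with the inputs. Softmax separates the labelled class from the comparisons among wrong classes, and shuffled labels act mostly on the former. With hard labels, this produces all four phases of [1] even as the condition number of the Gram matrix tends to 1.

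The results have limits. They concern fixed features, gradient flow, balanced classes and a specific mixture. Theorem 3 describes a limiting curve, so it does not exclude smaller fluctuations at finite $N$. Theorem 4 uses very few examples per class, and its Gram matrix is far from the identity. We have not classified all curve shapes for $0<\alpha<1$.

We also do not claim that this is the dominant mechanism in deep networks, where differences in feature scale may act alongside it. Theorem 3 suggests a test: the part of EDD due to this mechanism should disappear under MSE training and on two-class tasks.

**Broader impacts.** This work is theoretical. It may help in choosing losses and stopping rules for noisy data, and we see no direct harmful use.

## 8 Appendix

We repeatedly use the following bound [14]. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$.

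We write $\mathbf Z$ for the $N\times d$ matrix with rows $Z_i$. A test input of class $k$ has logits $Be_k+WZ$, where

$$Be_k=\frac sn\sum_{k_i=k}a_i,\qquad W=\nu\sum_ia_iZ_i^\top .$$

### 8.1 Derivation of the two-rate dynamics (Theorem 1)

Stack vectors over examples and use the root-mean-square norm. Constants depend only on $C$. Let $U=(u_{y_i})_i$, so that $KU=U+h$. Let $H_i$ be the Hessian at $mu_{y_i}$. Define

$$\xi_i=m(M-\Theta_{y_i})h_i,\qquad \tilde z=mU+\xi,\qquad \tilde a=K^{-1}\tilde z .$$

The equations for $\psi_c$ give $\dot\xi_i=\dot mh_i-H_i\xi_i$. Hence

$$\dot{\tilde a}=\dot mU-K^{-1}(H\xi).$$

We have $|\xi_i|\le\psi_2\eta\le C$. Within distance $C$ of $mu_{y_i}$, the total probability of the wrong classes is $O(q)$. The second derivatives of softmax are third central moments of a one-hot vector, so they are also $O(q)$ there. Taylor's theorem gives

$$R_i(\tilde z_i)=\dot m\,u_{y_i}-H_i\xi_i+O(q\psi_2\eta^2).$$

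Since $\|H_i\|=O(q)$ and $\|K^{-1}-I\|\le2\eta$, the defect $D=R(\tilde z)-\dot{\tilde a}$ has norm $O(q\psi_2\eta^2)$.

By convexity of the loss, $\langle z-\tilde z,R(z)-R(\tilde z)\rangle\le0$. Therefore

$$\tfrac12\tfrac{d}{dt}\langle a-\tilde a,K(a-\tilde a)\rangle\le\langle K(a-\tilde a),D\rangle .$$

The eigenvalues of $K$ lie in $[\frac12,\frac32]$, so

$$\|a-\tilde a\|=O(\eta^2)\int_0^tq\psi_2\,dt'=O(\eta^2)(m-\psi_2)=O(\eta^2m).$$

Finally, $K^{-1}=I-E+O(\eta^2)$ and $\|\xi\|\le m\eta$ give $\tilde a=mU-mh+\xi+O(\eta^2m)$. This is the claimed expansion. For MSE, replace $q$ by 1; there is no Taylor remainder. ∎

### 8.2 Derivation of the test error (Theorem 2)

All estimates hold in probability. They are uniform in $t$ because $\theta_c\in[0,1]$.

The number of examples with class $k$ and label $l$ is

$$n\big[(1-\epsilon)1[k=l]+\epsilon/C\big]+O(\sqrt N),$$

and $N^{-1/2}=o(s)$. Put $V=\sum_iZ_iu_{y_i}^\top$. Then

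$$h_i=s(1-\epsilon)u_{k_i}+\nu V^\top Z_i+o(s^2).$$

Gaussian tail bounds give $\max_i|V^\top Z_i|=O(d+\sqrt{Nd\log N})$, so $\nu V^\top Z_i=o(s)$ uniformly in $i$. Also $\|E\|\le s+\nu\|\mathbf Z\|^2=O(s)$. Thus Theorem 1 applies with $\eta=O(s)$.

**Signal.** Average the expansion of Theorem 1 over class $k$. Using $\Theta_ku_k=\theta_1u_k$ and $\frac1C\sum_l\Theta_l=\bar\theta M$, we get

$$Be_k=ms(1-\epsilon)\Big[\big(1-s(1-\epsilon)\theta_1-s\epsilon\bar\theta\big)u_k+o(s)\Big].$$

**Noise.** Fix $l\ne k$ and put $\omega=e_k-e_l$. The $O(s^2)$ remainders contribute $O(Ns^2)$ to $m^{-1}\sum_iZ_ia_i^\top$. This is $o(s\sqrt{Nd})$, because $s\ll\sqrt{d/N}$.

For each label $y$, we have $\sum_{y_i=y}Z_iZ_i^\top=n(I+o(1))$. As $\|V\|=O(\sqrt{Nd})$, it follows that

$$\sum_iZ_i(\Theta_{y_i}\nu V^\top Z_i)^\top=g\bar\theta\,V+o(s\sqrt{Nd}).$$

Hence $W^\top\omega=\nu m\big[\sum_i\lambda_iZ_i+o(s\sqrt{Nd})\big]$, where

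$$\lambda_i=\big\langle\omega,\ (1-g\bar\theta)u_{y_i}-s(1-\epsilon)\Theta_{y_i}u_{k_i}\big\rangle .$$

The coefficient $\lambda_i$ depends on $i$ only through the cell $(k_i,y_i)$. The normalized sums of the $Z_i$ over the nonempty cells are at most $C^2$ independent standard Gaussian vectors. So, simultaneously for all $t$,

$$\Big|\sum_i\lambda_iZ_i\Big|^2=d\sum_i\lambda_i^2\,\big(1+O(d^{-1/2})\big),$$

and $d^{-1/2}=o(s)$. Among the examples with label $y$, the mean of $u_{k_i}$ is $(1-\epsilon)u_y+o(s)$. This gives

$$\sum_i\lambda_i^2=2n\big[1-2g\bar\theta-2s(1-\epsilon)^2\theta_1+o(s)\big].$$

**Error.** Dividing signal by noise,

$$\frac{\omega^\top Be_k}{|W^\top\omega|}=\frac{\Gamma_0}{\sqrt2}\big[1+sF(t)+o(s)\big].$$

The probability that class $l$ beats class $k$ is $Q$ of this ratio. The error lies between the smallest such probability and $C-1$ times the largest. Now use $\log Q(x)=-x^2/2+O(\log x)$ and $s\Gamma_0^2\asymp sN/d\gg\log N$. ∎

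### 8.3 Derivation of the phase diagram (Theorem 3)

First take hard labels and $C\ge2$. Primes denote derivatives in $m$. We have

$$p'=p(1-p),\qquad \psi_1'=1-p\psi_1,\qquad \psi_2'=1-\psi_2/C .$$

Put $J_c=m^2\theta_c'=\psi_c-m\psi_c'$. Then $J_c(0)=0$ and $J_c'=-m\psi_c''$, so

$$J_1'=mpv,\qquad J_2'=me^{-m/C}/C,\qquad\text{where } v=1+(1-2p)\psi_1 .$$

From (2), $J_1(\infty)=1$, $J_2(\infty)=C$, and $v<0$ for large $m$. Differentiating,

$$v'=1-2p-p(3-4p)\psi_1,\qquad v''=-p\big[5-6p+(3-14p+12p^2)\psi_1\big].$$

At a zero of $v$, we have $p>\frac12$ and $v'=-(1-p)/(2p-1)<0$. Since $v(0)=1$, it has exactly one zero $m_0$. So $J_1$ increases from 0 and then decreases to 1. In particular, $J_1$ and $J_2$ are positive, and both $\theta_c$ increase strictly.

Let $f=J_1'/J_2'=Ce^{m/C}pv$. On $[0,m_0)$, the formulas above give

$$-v^2(\log f)''=v'^2-vv''+p(1-p)v^2=(1-p)\big[1+3p+4p(1-3p)\psi_1+4p(1-3p+3p^2)\psi_1^2\big].$$

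The bracket is a quadratic in $\psi_1$ with discriminant $-16p(1-p)<0$, so it is positive. Thus $f$ is strictly log-concave on $[0,m_0)$. Also $f(0)=1$ and $f'(0)=2-2/C>0$. So $f$ increases strictly, then decreases strictly to $f(m_0)=0$, and is negative afterwards.

Now let $\varrho=J_1/J_2=\theta_1'/\theta_2'$. Its derivative has the sign of $fJ_2-J_1$. This function vanishes at 0, has derivative $f'J_2$, and is negative on $[m_0,\infty)$. It therefore changes sign exactly once, from positive to negative. Hence $\varrho$ increases strictly from 1 and then decreases strictly to $1/C$.

**(a)** For $C\ge3$, the ratio $r=(C-1)\varrho/(\varrho+C-2)$ is a strictly increasing function of $\varrho$. This gives its shape and its limits 1 and $1/(C-1)$.

For $\epsilon=0$, the curve $F=\gamma\bar\theta$ is increasing. For $\epsilon>0$,

$$F=\epsilon(1-\epsilon)(\chi\bar\theta-\theta_1),\qquad \dot F=\epsilon(1-\epsilon)\,\dot{\bar\theta}\,(\chi-r).$$

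Since $\chi(\epsilon_2)=1$, the four shapes follow by comparing $\chi$ with $r$.

If $\chi>1$, then $\theta_1>\bar\theta$ gives

$$F(\infty)-F(t)=\epsilon(1-\epsilon)\big[\chi(1-\bar\theta)-(1-\theta_1)\big]>0 .$$

If $\chi<1$, the same inequality gives $F(t)<0=F(0)$ for all $t>0$, and also $F(\infty)<0$. This identifies the best times.

**(b)** In both cases $\bar\theta=\theta_1$ is increasing, and $F=(\gamma-2\epsilon+\epsilon^2)\theta_1$.

**(c)** Fix any $t_2>0$. Since $\bar\theta(t_2)<\theta_1(t_2)$, we have $F(t_2)<0$ whenever $\chi$ is slightly larger than 1. For such $\chi$, we have $F(\infty)>0$, and near zero

$$\chi\bar\theta-\theta_1=(\chi-1)t/(2C)+O(t^2).$$

Any sufficiently small $t_1>0$ then works. ∎

### 8.4 Derivation of the many-class curve (Theorem 4a)

The assumptions give

$$d\asymp nL,\qquad n\nu=g_0L^{-3/2},\qquad \nu d\asymp L^{-1/2},\qquad \nu L\sqrt{nd}\to\rho:=s_0(1-\epsilon)/\sqrt2 .$$

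Fix $T$ and consider $\tau\le T$. In this section $m=\tau L$, so that $\dot m=1/(1+e^{m-L})$ along $t=t_\tau$. Let $w_l$ be row $l$ of $W$, and put

$$v_l=\sum_{y_i=l}Z_i,\qquad \bar w_l=\nu Lv_l .$$

Call label $l$ and class $k$ *linked* if some example of class $k$ has label $l$. Each label and each class has at most $n$ links.

**A good event.** With probability tending to 1, the following hold uniformly in all indices.

- **(G1)** The Gram matrix of $\{Z_i:y_i=l\}$ is $d(I+O(n^{-1/2}))$ in operator norm, and $\|\mathbf Z\|\le2\sqrt N$. In particular, $|Z_i|^2\le2d$ and $|\bar w_l|\to\rho$.
- **(G2)** $|Z_j\cdot\bar w_l|=O(\sqrt L)$.
- **(G3)** $\frac1N\sum_je^{Z_j\cdot w}(1,Z_j)-e^{|w|^2/2}(1,w)\to0$, uniformly for $w$ in any fixed ball.
- **(G4)** $\frac1C\sum_{l\ne y_j}e^{\tau Z_j\cdot\bar w_l}\to e^{\tau^2\rho^2/2}$, uniformly for $\tau\le T$.
- **(G5)** At most two selected examples from any class receive any given label.

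(G1) follows from [14] with $x=2\sqrt L$. (G2) follows from a union bound when $l\ne y_j$, and from (G1) when $l=y_j$.

For (G3), truncate at $|Z_j|^2\le2d$, which changes the means by $o(1)$. As $d=O(L^{3/2})$, the summands are then bounded by $C^{o(1)}$. Apply Hoeffding's inequality on a net of mesh $1/C$, which has $e^{O(dL)}$ points.

For (G4), condition on $Z_j$. The variables $Z_j\cdot\bar w_l$ are then independent Gaussians with variance $\rho^2+o(1)$. Truncate them at a large multiple of $\sqrt L$, and apply Hoeffding's inequality on a grid in $\tau$.

(G5) fails with probability $O(C^2n^3/C^3)$.

**The dynamics.** Write $A_j=a_{jy_j}$. For $l\ne y_j$, write $b_{jl}=-a_{jl}$ and $\zeta_{jl}=e^{z_{jl}}$, and set both to zero for $l=y_j$. Let $S_j=\sum_l\zeta_{jl}$. The logits are $z_{jl}=a_{jl}+B_{lk_j}+Z_j\cdot w_l$, and (1) becomes

$$\dot A_j=\frac1{1+e^{A_j-L+\varphi_j}},\qquad \dot b_{jl}=\frac{\zeta_{jl}}{S_j}\dot A_j,$$

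where

$$\varphi_j=B_{y_jk_j}+Z_j\cdot w_{y_j}-\log(S_j/C).$$

All $A_j$ and $b_{jl}$ are nondecreasing. We work up to the first time at which one of the bounds

$$A_j\le(T+1)L,\qquad b_{jl}\le C^{-1/2},\qquad \sum_jb_{jl}\le L^2,\qquad |w_l-\tau\bar w_l|\le L^{-1/3}\tag{4}$$

becomes an equality. Steps 1 and 2 improve each bound strictly, so (4) holds for all $\tau\le T$.

**Step 1: crude control.** By (4),

$$Z_j\cdot w_l=\tau Z_j\cdot\bar w_l+O(L^{5/12}).$$

Also $B_{lk}=O(\sqrt L)$, and $B_{lk}=O(C^{-1/2})$ for unlinked pairs. So all wrong-class logits are $O(\sqrt L)$. The linked labels contribute only $C^{o(1)}$ to $S_j$, so (G4) gives $\log(S_j/C)=O(L^{5/12})$. Hence $\varphi_j=O(\sqrt L)$.

The difference $A_j-m$ moves toward zero whenever its absolute value exceeds $\sup|\varphi_j|$. Thus

$$|A_j-m|=O(\sqrt L),\qquad b_{jl}\le C^{-1+o(1)}.\tag{5}$$

This improves the first two bounds in (4).

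**Step 2: the wrong classes.** Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform distribution on $j$. Estimates are uniform in $l$, and suprema are over time. Put

$$\Delta_{jl}=\sup|Z_j\cdot(w_l-\tau\bar w_l)| .$$

The coefficients are monotone, so the curve $w_l-\tau\bar w_l$ has length at most

$$\nu\sqrt{2d}\,\big(n(T+1)L+L^2\big)+O(1)=O(L).$$

Choose $O(L^3)$ points $\delta$ on it that form an $L^{-2}$-net. Applying (G3) to the vectors $\pm L^{1/3}\delta$, which lie in the unit ball, gives

$$\frac1N\sum_je^{L^{1/3}\Delta_{jl}}=O(L^3).$$

By Jensen's inequality, $\frac1N\sum_je^{p\Delta_{jl}}\to1$ for each fixed $p\ge1$. Hence $\|e^{\Delta_{jl}}-1\|_p\to0$.

By (G3), $e^{T|Z_j\cdot\bar w_l|}$ is bounded in every $\|\cdot\|_p$. At most $n^2$ examples belong to classes linked to $l$, and by Step 1 they contribute $o(1)$ to these norms. Hölder's inequality now gives

$$\big\|\sup|\zeta_{jl}-e^{\tau Z_j\cdot\bar w_l}|\big\|_p\to0 .$$

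Averaging over $l$ and using (G4) gives $\|\sup|S_j/C-e^{\tau^2\rho^2/2}|\|_p\to0$. Moreover,

$$\frac{C-1}{S_j}\le\frac1{C-1}\sum_{l\ne y_j}e^{-z_{jl}},$$

so $\sup C/S_j$ is bounded in every $\|\cdot\|_p$. With $\Lambda_{jl}(\tau)=\exp(\tau Z_j\cdot\bar w_l-\tau^2\rho^2/2)$, we conclude that

$$\big\|\sup|C\zeta_{jl}/S_j-\Lambda_{jl}|\big\|_2\to0 .$$

Integrate this against $dA_j$, which has total mass $O(L)$. Then replace $dA_j$ by $dm$ by integrating by parts. By (5) this costs $O(\sqrt L)$, since the total variation of $\Lambda_{jl}$ is bounded in $\|\cdot\|_2$. The result is

$$Cb_{jl}=L\int_0^\tau\Lambda_{jl}(\tau')\,d\tau'+o(L)\qquad\text{in }\|\cdot\|_2 .$$

Thus $\sum_jb_{jl}=O(nL)=o(L^2)$. Using (G3) for the main term and $\|\mathbf Z\|\le2\sqrt N$ for the error,

$$\nu\sum_jb_{jl}Z_j=\frac{g_0}{\sqrt L}\Big(\frac{\tau^2}2\bar w_l+o(1)\Big).\tag{6}$$

By (G1) and (5), $\nu\sum_{y_i=l}(A_i-m)Z_i=O(L^{-1/2})$. So $|w_l-\tau\bar w_l|=O(L^{-1/2})$, which improves the last bound in (4).

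**Step 3: the labelled class.** By (5) and (G5),

$$B_{lk}=s(1-\epsilon)m\,1[l=k]+o(\sqrt L).$$

Consequently $\varphi_j=m\hat h_j+o(\sqrt L)$, where

$$\hat h_j=s(1-\epsilon)1[y_j=k_j]+\nu Z_j\cdot v_{y_j}=O(L^{-1/2}).$$

For fixed $\tau<1$, we have $\dot A_j=1-O(C^{\tau-1+o(1)})$ up to time $t_\tau=O(L)$. Hence $A_j=m+o(1)$.

For fixed $\tau>1$, we use the identity

$$e^{A_j(t)-L}=\frac1C+\int_0^te^{-\varphi_j}(1-\dot A_j)\,dt' .$$

Here $t\sim C^{\tau-1}$ and $\int_0^t\dot A_j\,dt'=O(L)$. The range $t'\le te^{-L^{3/4}}$ is negligible, because $\varphi_j=O(\sqrt L)$. On the remaining range, $m$ varies by $O(L^{3/4})$, so $\varphi_j$ varies by $o(\sqrt L)$. Taking logarithms gives $A_j=m(1-\hat h_j)+o(\sqrt L)$.

By (G1), the quantity $\nu Z_j\cdot v_l-\nu d$ has root mean square $o(L^{-1/2})$ over the examples with label $l$. Put $J=1[\tau>1]$. Combining the two cases with (6),

$$w_l=\nu m\sum_{y_i=l}\lambda_iZ_i+o(L^{-1/2}),\tag{7}$$

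where

$$\lambda_i=1-\frac{g_0\tau}{2\sqrt L}-J\big(\nu d+s(1-\epsilon)1[y_i=k_i]\big).$$

**Step 4: the test point.** Let the test point have class $k$ and nuisance $Z$. With probability $1-O(n/C)$, no selected example of class $k$ receives label $k$. Then Step 3 gives

$$B_{kk}=ms(1-\epsilon)\big[1-J(\nu d+s(1-\epsilon))+o(L^{-1/2})\big].$$

The remainders in (7) are independent of $Z$, so their largest effect on a test logit is $o_P(1)$. Given $Z$ and the labels, the main terms in (7) contribute independent centered Gaussians to the logits. Since $d\gg L$, their standard deviations are $\sigma(1+o_P(L^{-1/2}))$ uniformly in $l$, where

$$\sigma=\nu m\sqrt{nd}\,\Big[1-\frac{g_0\tau}{2\sqrt L}-J\big(\nu d+s(1-\epsilon)^2\big)\Big]\to\tau\rho .$$

The largest logit among the labels not linked to $k$ is therefore $\sigma\sqrt{2L}+o_P(1)$. The linked wrong labels have logits $o_P(\sqrt L)$. The correct logit is $B_{kk}+\sigma G+o_P(1)$, with $G$ standard Gaussian.

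So the error probability is $Q(B_{kk}/\sigma-\sqrt{2L})+o(1)$. Finally,

$$\frac{B_{kk}}\sigma=\Gamma_0\Big[1+\frac{g_0\tau/2-Js_0\epsilon(1-\epsilon)+o(1)}{\sqrt L}\Big],$$

and $\Gamma_0=\sqrt{2L}+x_0+o(1)$ gives the claim. ∎

### 8.5 Derivation of the many-class MSE curve (Theorem 4b)

We may use one-hot targets, since this shifts all logits of an input equally. Fix a label $l$ and let $a\in\mathbb R^N$ be its coefficients. Let $P$ be the projection that averages within true classes. Then $K=I+sP+\nu\mathbf Z\mathbf Z^\top\succeq I$, so $|a|\le\sqrt n\min(t,1)$. Also

$$\dot w_l=\nu v_l-(I+\nu\mathbf Z^\top\mathbf Z)w_l-s\nu\mathbf Z^\top Pa .$$

We have $g=C^{1-o(1)}$. With high probability, $\|P\mathbf Z\|=O(\sqrt C)$ and

$$I+\nu\mathbf Z^\top\mathbf Z=g\big(I+O(C^{-1/2+o(1)})\big).$$

Put $\omega=(1-e^{-gt})/g$. Variation of constants gives, uniformly in $l$ and $t$,

$$w_l=\nu\omega\Big[v_l+O\big(C^{-1/2+o(1)}+C^{1/2+o(1)}\min(t,1)\big)\Big].$$

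In particular, $|w_l|\le C^{-1/2+o(1)}$.

Let $n_{kl}$ count the examples of class $k$ with label $l$. Averaging the equation for $a$ over class $k$ gives

$$B_{lk}=s\,\frac{1-e^{-(1+s)t}}{1+s}\Big(\frac{n_{kl}}n+O(C^{-1/3})\Big).$$

If $t\le C^{-3/4}$, then $w_l=\nu\omega(v_l+O(C^{-1/5}))$. Rescale the logits and repeat Step 4, with $\lambda_i=1$ and

$$B_{kk}/\sigma=\Gamma_0\,(t/\omega)\big(1+o(L^{-1/2})\big).$$

This gives the claim for $t/\omega\le2$. For $t/\omega>2$, the correct logit wins with probability tending to 1, and the claimed expression tends to 0.

If $t>C^{-3/4}$, all nuisance logits are $O_P(C^{-1/5}\min(t,1))=o_P(B_{kk})$. By (G5), the wrong-class entries $B_{lk}$ are also $o(B_{kk})$. So the error again tends to 0, as does the claimed expression. ∎
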